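# The price of curvature for *K*-prize-collecting multicut with submodular penalties on paths and trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-prize-collecting multicut problem in trees with submodular penalties, one deletes edges so that the separated source–sink pairs have total profit at least $K$. One pays the cost of these edges plus a nondecreasing submodular penalty for the pairs left connected. We ask how the best approximation factor depends on a fixed bound $\kappa\in(0,1)$ on the total curvature of the penalty. On paths, we determine the optimal factor in the value oracle model, up to an arbitrarily small $\varepsilon$. It is a piecewise rational function of $\kappa$ with infinitely many pieces, and the lower bound is unconditional. On general trees, we give a $(2+\varepsilon)$-approximation for $\kappa\le\frac12$. Assuming the unique games conjecture and $P\ne NP$, we prove that $\frac12$ is exactly where curvature starts to matter: for $\kappa=\frac12+\delta$ with $\delta>0$, the optimal deterministic polynomial-time factor is strictly greater than $2$, and it equals $2+\delta^2+O(\delta^3)$ as $\delta\to0$.

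**Keywords:** Multicut in trees; submodular penalties; total curvature; approximation threshold; value oracle

## 1. Introduction

The multicut problem in trees asks for a cheapest edge set separating given source–sink pairs. Liu and Li (2024) introduced a common generalization of its partial and prize-collecting versions, the $K$-prize-collecting multicut problem in trees with submodular penalties ($K$-PCMTS). An instance consists of a tree $T=(V,E)$ with edge costs $c_e$, a set $\mathscr P$ of pairs with profits $p_j$, a bound $K$, and a nondecreasing submodular function $\pi$ on $\mathscr P$. Let $R_M$ be the set of pairs that remain connected when $M\subseteq E$ is deleted. The task is to minimize $c(M)+\pi(R_M)$ subject to $p(\mathscr P\setminus R_M)\ge K$.

Liu and Li obtained the factor $\frac83+\frac43\kappa+\varepsilon$, where $\kappa$ is the total curvature of $\pi$, and the factor $2+\kappa$ when $K=0$. Both guarantees deteriorate as soon as the penalty ceases to be linear. We ask how much of this deterioration belongs to the problem itself. *How curved must the penalty be before the problem becomes harder, and how much harder does it become?*

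### 1.1 Related works

Garg et al. (1997) gave a 2-approximation for multicut in trees and showed that the problem contains vertex cover. With a profit requirement and no penalties, the factor $\frac83+\varepsilon$ (Golovin et al. 2006; Levin and Segev 2006; Könemann et al. 2011) was improved to $2+\varepsilon$ by Mestre (2008). Linear penalties were combined with a profit requirement by Hou et al. (2020), and on paths, spiders and rings by Liu and Li (2023).

For submodular penalties and $K=0$, Liu and Li (2022) gave a primal-dual 3-approximation. Li et al. (2015) showed that an LP-based $\rho$-approximation for a covering problem gives a $(1-e^{-1/\rho})^{-1}$-approximation with submodular penalties; see also Sharma et al. (2007). For $K=0$, this yields about $1.582$ on paths and $2.542$ on trees, regardless of curvature.

Total curvature was introduced by Conforti and Cornuéjols (1984). Iyer et al. (2013) studied its role in minimization. Replacing a submodular function by the sum of its singleton values loses at most a factor $1/(1-\kappa)$, and they showed that this loss is essentially unavoidable for several constrained problems.

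Our hardness result for trees uses the theorem of Khot and Regev (2008), which assumes the unique games conjecture (UGC). A recent preprint gives a proof of the UGC (OpenAI 2026). We nevertheless keep it as an explicit hypothesis.

### 1.2 Our results

Throughout, $\kappa\in(0,1)$ is a fixed rational upper bound on the curvature, and $t^+=\max\{t,0\}$. For $0<\mu\le1$, let

$$A(\mu)=\sum_{i\ge0}(\kappa^i-\mu)^+,\qquad B(\mu)=1-\prod_{i\ge0}\min\{1,\mu/\kappa^i\}.$$

Both functions are continuous, strictly decreasing, and zero at $\mu=1$. As $\mu\to0$, they tend to $1/(1-\kappa)$ and $1$, respectively. For $\rho\in\{1,2\}$, define

$$\alpha_\rho(\kappa)=\frac1{B(\mu_\rho)},\qquad\text{where } A(\mu_\rho)=\frac1\rho. \tag{1}$$

**Paths.** The factor $\alpha_1(\kappa)+\varepsilon$ is achievable in polynomial time (Theorem 5). The factor $\alpha_1(\kappa)-\varepsilon$ requires exponentially many oracle queries, even when $K=0$ (Theorem 9). The first two pieces of this curve are

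$$\alpha_1(\kappa)=\frac4{4-\kappa}\quad\Big(\kappa\le\tfrac12\Big),\qquad \alpha_1(\kappa)=\frac{27}{27-(1+\kappa)^3}\quad\Big(\tfrac12\le\kappa\le\tfrac{1+\sqrt{13}}6\Big).$$

A new piece begins whenever another power of $\kappa$ exceeds $\mu_1$.

**Trees.** The factor $\alpha_2(\kappa)+\varepsilon$ is achievable in polynomial time (Theorem 5), and $\alpha_2(\kappa)=2$ for $\kappa\le\frac12$. Let $\alpha^*(\kappa)$ be the infimum of the factors of deterministic polynomial-time algorithms on trees. Assuming the UGC and $P\neq NP$, we prove that $\alpha^*(\kappa)=2$ if and only if $\kappa\le\frac12$, and that

$$2+\frac{\delta^2}{1+2\delta}\le\alpha^*\big(\tfrac12+\delta\big)\le2+\frac{\delta^2}{1-6\delta}\qquad\big(0<\delta\le\tfrac1{10}\big). \tag{2}$$

This is Corollary 12. We do not determine $\alpha^*(\kappa)$ exactly for $\kappa>\frac12$.

From (1) and $1-r\le e^{-r}$, one gets $\alpha_\rho(\kappa)<(1-e^{-1/\rho})^{-1}$. Thus, for every $\kappa\in(0,1)$, our factors improve on both Liu and Li (2024) and Li et al. (2015).

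**Table 1.** Rounded factors, with $\varepsilon$ omitted. The lower bounds for trees assume the UGC and $P\ne NP$.

| $\kappa$ | Liu and Li (2024) | Trees, upper | Trees, lower | Paths, exact |
|---|---|---|---|---|
| 0.25 | 3 | 2 | 2 | 1.0667 |
| 0.50 | 3.3333 | 2 | 2 | 1.1429 |
| 0.55 | 3.4 | 2.0036 | 2.0023 | 1.1600 |
| 0.75 | 3.6667 | 2.0870 | 2.0426 | 1.2477 |

Section 2 collects the basic tools. Section 3 gives the algorithms, and Section 4 gives the lower bounds. Section 5 states what remains open.

## 2. Preliminaries

We identify a pair with its index $j$, write $L_j$ for the edge set of its path, and put $\pi_j=\pi(\{j\})$. Zero costs and empty paths are allowed. We assume that the instance is feasible and that $\pi(\emptyset)=0$. The function $\pi$ is given by an oracle returning rationals of polynomial length. It has **curvature at most $\kappa$** if

$$\pi(\mathscr P)-\pi(\mathscr P\setminus\{j\})\ge(1-\kappa)\pi_j\qquad\text{for all }j.$$

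Nonnegative linear combinations preserve this property. As in Iyer et al. (2013), we split off a linear part and set

$$g(R)=\pi(R)-(1-\kappa)\sum_{j\in R}\pi_j.$$

For $S\subseteq\mathscr P$, let $w^S_j=(1-\kappa)\pi_j$ if $j\in S$, and $w_j^S=\pi_j$ otherwise.

**Lemma 1.** *We have $g\ge0$, and $\pi(R)\le g(S)+\sum_{j\in R}w_j^S$ for all $R,S\subseteq\mathscr P$.*

*Proof.* The function $g$ is submodular with $g(\emptyset)=0$, and the curvature bound makes it nondecreasing. Hence $g(R)\le g(R\cup S)\le g(S)+\sum_{j\in R\setminus S}\kappa\pi_j$. □

For $b\in[0,1)$ and $\mu=B^{-1}(b)$, define

$$\Phi(b)=A(\mu),\qquad \lambda(b)=\frac{\mu}{1-b}=\prod_{i\ge1}\max\{1,\kappa^i/\mu\}.$$

The function $\lambda$ is continuous, nondecreasing, and at least $1$.

**Lemma 2.** *We have $\Phi(b)=\int_0^b\lambda(t)\,dt$, and*

$$\Phi(v)\ge\kappa\,\Phi(z)+\frac{v-z}{1-z}\qquad(0\le z\le v<1). \tag{3}$$

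*Proof.* For $\kappa^k<\mu<\kappa^{k-1}$, we have $A'(\mu)=-k$ and $B'(\mu)=-k(1-B(\mu))/\mu$. Thus $\Phi'=\lambda$ on every piece, which proves the first assertion.

On $[0,1)$, the function $r\mapsto\kappa^ir+\mu\ln(1-r)$ is maximized at $r=(1-\mu/\kappa^i)^+$. Summing over $i$ with $\mu=B^{-1}(b)$ shows that

$$\Phi(b)=\max\Big\{\sum_{i\ge0}\kappa^ir_i:\ \prod_{i\ge0}(1-r_i)=1-b\Big\},$$

where the sequences are finitely supported and have entries in $[0,1)$. Take a maximizer for $z$, shift it one place to the right, and insert $r_0=(v-z)/(1-z)$. The new sequence is feasible for $v$, which gives (3). □

Let $c_{\max}$ be the largest edge cost. The following enumeration is standard; see Levin and Segev (2006).

**Lemma 3.** *Suppose that a polynomial-time algorithm always finds a feasible solution of value at most $\alpha\cdot OPT+Cc_{\max}$, for constants $\alpha\ge1$ and $C>0$. Then there is an $(\alpha+\varepsilon)$-approximation for every fixed $\varepsilon>0$. The same holds within the class of paths.*

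*Proof.* Let $h=\lceil C/\varepsilon\rceil$, and try all solutions with fewer than $h$ edges. In addition, for each set $E_0$ of $h$ edges, contract the edges outside $E_0$ that cost more than $\min_{e\in E_0}c_e$. Make $E_0$ free, and run the algorithm if the new instance is feasible.

If $E_0$ consists of the $h$ most expensive edges of an optimal solution, the new instance has optimum at most $OPT-c(E_0)$ and largest cost at most $OPT/h$. The original value of the output is then at most $c(E_0)+\alpha(OPT-c(E_0))+\varepsilon\, OPT$. □

## 3. Algorithms for the *K*-PCMTS

For $z\in[0,1]^{\mathscr P}$, let $S_b=\{j:z_j>b\}$. The Lovász extension of $\pi$ is

$$\hat\pi(z)=\int_0^1\pi(S_b)\,db=\int_0^1g(S_b)\,db+(1-\kappa)\sum_j\pi_jz_j. \tag{4}$$

It is convex (Lovász 1983), and the following relaxation can be solved in polynomial time by the ellipsoid method (Grötschel et al. 1981):

$$\begin{aligned}\min\quad&c\cdot x+\hat\pi(z)\\ s.t.\quad&x(L_j)+z_j\ge1\quad(j\in\mathscr P),\\ &p\cdot z\le p(\mathscr P)-K,\\ &x\in[0,1]^E,\quad z\in[0,1]^{\mathscr P}.\end{aligned} \tag{5}$$

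Fix an optimal solution $(x,z)$. Its value is at most $OPT$.

Root $T$, at an end if $T$ is a path. Each $L_j$ splits at its highest vertex into two descending **legs**, which may be empty. Put $\rho=1$ if $T$ is a path and $\rho=2$ otherwise, so that each pair has at most $\rho$ nonempty legs.

For edge lengths $\ell\ge0$, let $P_j$ be a longest leg of $j$ and put $q_j(\ell)=(1-\ell(P_j))^+$. If $\ell\ge\rho\lambda x$ for a number $\lambda\ge1$, then

$$q_j(\ell)\le\big(1-\lambda(1-z_j)\big)^+\le z_j. \tag{6}$$

Both of our algorithms look for a set $S$ and lengths $\ell\ge\rho x$ with a small value of

$$\Gamma(S,\ell)=c\cdot\ell+g(S)+\sum_jw^S_jq_j(\ell).$$

### 3.1 Meeting the profit requirement

Passing to one leg and then merging two solutions follows the approach of Golovin et al. (2006) and Mestre (2008). Our merge must also control the penalties.

**Lemma 4.** *Given $S$, lengths $\ell\ge\rho x$, and $\eta\in(0,\frac12)$, one can find in polynomial time a feasible solution of value at most $\Gamma(S,\ell)/(1-\eta)+c_{\max}/\eta^2$.*

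*Proof.* For $F\subseteq E$, put

$$f(F)=c(F)+\sum_{j:F\cap P_j=\emptyset}w_j^S,\qquad \bar p(F)=\sum_{j:F\cap P_j\ne\emptyset}p_j.$$

If $\bar p(F)\ge K$, then $F$ is feasible. By Lemma 1, its value is at most $g(S)+f(F)$.

Let $d(v)$ be the $\ell$-distance from the root to $v$, and choose $\tau\in[0,1)$ uniformly. Delete the edge from $u$ to its child $v$ if $(d(u),d(v)]$ meets $\tau+\mathbb Z$. An edge $e$ is deleted with probability at most $\ell_e$, and $P_j$ is missed with probability $q_j(\ell)$. By (5) and (6), the expectation of $\bar p$ is at least $K$.

There are at most $|V|+1$ outcomes. Minimize the expectation of $f$ over all distributions on these outcomes for which the expectation of $\bar p$ is at least $K$. A basic optimal solution gives $F_1,F_2$ and $t\in[0,1]$ such that $\bar p(F_1)\ge\bar p(F_2)$ and

$$t\bar p(F_1)+(1-t)\bar p(F_2)\ge K,\qquad Z:=tf(F_1)+(1-t)f(F_2)\le\Gamma(S,\ell)-g(S).$$

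It suffices to find $F$ with $\bar p(F)\ge K$ and $f(F)\le Z/(1-\eta)+c_{\max}/\eta^2$.

*Case 1: $t\ge1-\eta$.* Take $F=F_1$.

*Case 2: $t\le\eta$.* We use the greedy augmentation of Levin and Segev (2006). Assign each $P_j$ hit by $F_1$ but not by $F_2$ to an edge of $F_1\cap P_j$. The total assigned profit is at least $\bar p(F_1)-\bar p(F_2)$. Sort the edges that receive profit by nondecreasing ratio of cost to profit. Add to $F_2$ the shortest prefix that receives at least a fraction $t$ of the assigned profit. This prefix costs at most $t\,c(F_1)+c_{\max}$. The resulting set has $\bar p(F)\ge K$ and

$$f(F)\le f(F_2)+tf(F_1)+c_{\max}\le Z/(1-\eta)+c_{\max}.$$

*Case 3: $\eta<t<1-\eta$.* Now $f(F_1)+f(F_2)\le Z/\eta$. Distribute this sum as mass on the edges. Each term $c_e$ goes to $e$, each term $w_j^S$ goes to the lowest edge of $P_j$, and the terms with empty $P_j$ are ignored.

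Build a set $X$ by processing the edges from the bottom up. Let $C(e)$ consist of $e$ and the edges reachable from $e$ by descending through edges outside $X$. Put $e$ into $X$ if $C(e)$ has mass greater than $\eta Z$. The sets $C(e)$ with $e\in X$ are disjoint, so $|X|\le1/\eta^2$.

The maximal sets $C(e)$ with $e\notin X$ partition $E\setminus X$ into *pieces* of mass at most $\eta Z$. Since $P_j$ descends, it is empty, meets $X$, or lies in a single piece. Let $f_i(C)$ and $\bar p_i(C)$ be the contributions to $f(F_i)$ and $\bar p(F_i)$ of the edges and legs $P_j$ contained in the piece $C$. Over $t_C\in[0,1]$, minimize

$$\sum_C\big(t_Cf_1(C)+(1-t_C)f_2(C)\big)\quad\text{subject to}\quad\sum_C(t_C-t)\big(\bar p_1(C)-\bar p_2(C)\big)\ge0.$$

The choice $t_C\equiv t$ is feasible, and a basic optimal solution has at most one fractional coordinate. Round that coordinate toward the larger profit, at an extra cost of at most $\eta Z$.

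Let $F$ consist of $X$, the sets $F_1\cap C$ with $t_C=1$, and the sets $F_2\cap C$ with $t_C=0$. Every $P_j$ meeting $X$ is hit. Hence $\bar p(F)\ge K$ and $f(F)\le(1+\eta)Z+c_{\max}/\eta^2$. □

By Lemmas 3 and 4, we obtain an $(\alpha+\varepsilon)$-approximation whenever we can compute $S$ and $\ell\ge\rho x$ with

$$\Gamma(S,\ell)\le\alpha\,\big(c\cdot x+\hat\pi(z)\big). \tag{7}$$

### 3.2 The scaling algorithm

**Algorithm 1**

1. Solve (5).
2. Among the sets $S_b$ with $b\in[0,1]$ and the numbers $\lambda\in\{1\}\cup\{1/(1-z_j):z_j<1\}$, choose $S$ and $\lambda$ minimizing
$$\Gamma'(S,\lambda)=\rho\lambda\,c\cdot x+g(S)+\sum_jw_j^S\big(1-\lambda(1-z_j)\big)^+.$$
3. Apply Lemma 4 to $S$ and $\ell=\rho\lambda x$.

The analysis uses a random threshold, as in Li et al. (2015), but couples it to the scale through the function $\lambda(b)$.

**Theorem 5.** *For curvature at most $\kappa$ and every fixed $\varepsilon>0$, the $K$-PCMTS has a deterministic polynomial-time algorithm with factor $\alpha_1(\kappa)+\varepsilon$ on paths and $\alpha_2(\kappa)+\varepsilon$ on trees.*

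*Proof.* Step 2 has at most $(|\mathscr P|+1)^2$ candidates. For fixed $S$, the function $\Gamma'(S,\cdot)$ is nonnegative and piecewise linear, so the listed numbers include a minimizer over $[1,\infty)$. By (6), $\Gamma(S,\rho\lambda x)\le\Gamma'(S,\lambda)$.

Let $\alpha=\alpha_\rho(\kappa)$ and $\beta=1/\alpha$, and choose $b\in[0,\beta]$ uniformly. It suffices to bound the expectation of $\Gamma'(S_b,\lambda(b))$ by the right side of (7). Since $\Phi(\beta)=1/\rho$, Lemmas 1 and 2 give

$$\mathbb E[\rho\lambda(b)]=\alpha,\qquad\mathbb E[g(S_b)]\le\alpha\int_0^1g(S_b)\,db.$$

By (4), it remains to show that for each $j$,

$$J:=\int_0^\beta\big(1-\kappa\mathbf 1[b<z_j]\big)\big(1-\lambda(b)(1-z_j)\big)^+db\le(1-\kappa)z_j.$$

This is immediate if the integrand vanishes for all $b>z_j$ in $[0,\beta]$. Otherwise, since $\lambda$ is nondecreasing, there is $v\in(z_j,\beta]$ such that $1-\lambda(b)(1-z_j)$ is nonnegative on $[0,v]$ and nonpositive on $(v,\beta]$. Then (3) gives

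$$J=v-\kappa z_j-(1-z_j)\big(\Phi(v)-\kappa\Phi(z_j)\big)\le(1-\kappa)z_j.\qquad□$$

### 3.3 Using both legs

For $\kappa=\frac12+\delta$ with $\frac12\le\kappa\le\frac{1+\sqrt5}4$, formula (1) gives

$$\alpha_2(\kappa)=\frac2{1-\delta^2/(2\kappa)}=2+2\delta^2+O(\delta^3).$$

We can halve the leading excess by lengthening a few random edges *before* each pair chooses its leg. The pair then benefits from a lengthened edge on either leg.

**Theorem 6.** *For curvature at most $\kappa=\frac12+\delta$, where $0<\delta\le\frac1{10}$, and every fixed $\varepsilon>0$, the $K$-PCMTS has a deterministic polynomial-time algorithm with factor $2+\frac{\delta^2}{1-6\delta}+\varepsilon$.*

*Proof.* Put $\theta=\delta/2$ and $\nu=\delta/(1-6\delta)\le\frac14$. Mark each edge $e$ independently with probability $2\nu x_e$. Let $\ell_e=2x_e+\theta$ if $e$ is marked, and $\ell_e=2x_e$ otherwise. Then

$$\mathbb E[c\cdot\ell]=\Big(2+\frac{\delta^2}{1-6\delta}\Big)c\cdot x. \tag{8}$$

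We first show that if $z_j<2\delta$, then

$$\mathbb E[q_j(\ell)]\le z_j-\frac{2\delta}{1-2\delta}\min\{z_j,\theta\}. \tag{9}$$

Under the lengths $2x$, the longer leg has length $1-z_j+s$ for some $s\ge0$, and the other leg has length at least $1-z_j-s$. If $s\ge z_j$, then $q_j(\ell)=0$ and (9) holds.

Otherwise $1-2\delta\le x(L_j)\le1$. Let $\sigma$ be the probability that $L_j$ contains a marked edge. Then $\sigma\le2\nu\le\frac12$. Moreover, with $y=2\nu(1-2\delta)\ge2\delta/(1-4\delta)$,

$$\sigma\ge1-e^{-y}\ge\frac y{1+y}\ge\frac{2\delta}{1-2\delta}.$$

Without a mark, $q_j(\ell)=z_j-s$. With a mark on either leg, $q_j(\ell)\le(z_j-\theta)^++s$. Therefore $\mathbb E[q_j(\ell)]\le z_j-\sigma\min\{z_j,\theta\}-(1-2\sigma)s$, which proves (9).

Now choose $b\in[0,\frac12]$ uniformly and independently of the marks. Then $\mathbb E[g(S_b)]\le2\int_0^1g(S_b)\,db$ and $\mathbb E[w_j^{S_b}]=(1-\kappa\min\{1,2z_j\})\pi_j$. We claim that

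$$\big(1-\kappa\min\{1,2z_j\}\big)\,\mathbb E[q_j(\ell)]\le(1-2\delta)z_j=2(1-\kappa)z_j. \tag{10}$$

If $z_j\ge2\delta$, the first factor is at most $1-2\delta$, and (6) applies. If $z_j<2\delta$, the first factor is at most $1-z_j$. By (9), the left side of (10) is then at most

$$z_j-z_j^2-\min\{2\delta z_j,\delta^2\}\le z_j-2\delta z_j.$$

By (4), (8) and (10), inequality (7) holds in expectation with $\alpha=2+\delta^2/(1-6\delta)$. To derandomize, try every set $S_b$ and fix the marks by conditional expectations. These are computable because $q_j(\ell)$ depends only on the numbers of marks on the two legs, whose distributions can be found by dynamic programming. □

## 4. Lower Bounds

All instances in this section have $K=0$ and unit profits.

### 4.1 Hiding a solution

We use truncated functions of the kind employed by Svitkina and Fleischer (2011), mixed with a linear function as in Iyer et al. (2013). For $r,q\ge0$, write

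$$\varphi_r(q)=(1-\kappa)q+\kappa\min\{q,r\}.$$

**Lemma 7.** *Let a set with nonnegative weights $\omega$ be partitioned into $N$ blocks, each of weight at most $1/N$. Let $R^*$ be a random subset whose intersections with the blocks are independent. Suppose that each element belongs to $R^*$ with probability at most $z\le1$, and that always $\omega(R^*)\le z$. For $r\ge0$ and $\eta\ge2/N$, put $\psi(R)=\varphi_r(\omega(R))$ and*

$$\psi^*(R)=(1-\kappa)\omega(R)+\kappa\min\{r,\ \omega(R),\ \omega(R\setminus R^*)+zr+\eta\}.$$

*Then:*

1. *both functions are nondecreasing and submodular, with curvature at most $\kappa$;*
2. *$\psi^*(R^*)\le z(1-\kappa+\kappa r)+\eta$;*
3. *for every fixed $R$, $\Pr[\psi^*(R)\ne\psi(R)]\le e^{-N\eta^2/2}$.*

*Proof.* The minimum in $\psi^*$ is the truncation at $r$ of $\omega(R\setminus R^*)+\min\{\omega(R\cap R^*),zr+\eta\}$. Sums and truncations of nondecreasing submodular functions are nondecreasing and submodular. For both $\psi$ and $\psi^*$, every marginal value of an element $j$ lies in $[(1-\kappa)\omega_j,\omega_j]$. This proves part 1, and part 2 is immediate.

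For part 3, fix $R'\subseteq R$ with $\min\{r,\omega(R)\}\le\omega(R')\le r+1/N$. The variable $\omega(R'\cap R^*)$ is a sum of $N$ independent variables in $[0,1/N]$, and its mean is at most $zr+\eta/2$. By Hoeffding's inequality, it exceeds $zr+\eta$ with probability at most $e^{-N\eta^2/2}$. When it does not, $\omega(R\setminus R^*)+zr+\eta\ge\omega(R')\ge\min\{r,\omega(R)\}$, so $\psi^*(R)=\psi(R)$. □

We will form a random penalty $\pi^*$ from a fixed penalty $\pi$ by replacing at most $k$ terms $\psi$ with $\psi^*$. Suppose that a deterministic algorithm makes $Q$ queries on $\pi$ and outputs $M$. Apply part 3 to these queries and to $R_M$. With probability at least

$$1-k(Q+1)e^{-N\eta^2/2}, \tag{11}$$

the algorithm also outputs $M$ on $\pi^*$, and $M$ has the same value under both penalties.

### 4.2 Paths

Let $\mu=\mu_1$, and let $k$ be the number of indices $i\ge0$ with $\kappa^i>\mu$. Since $A(\kappa)=1-\kappa<1$, we have $k\ge2$. Define

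$$r_i=1-\frac\mu{\kappa^i}\quad(0\le i<k),\qquad u_i=\prod_{h=i}^{k-1}(1-r_h)\quad(0\le i\le k),\qquad W_i=\frac{\kappa^{i-1}}{u_i}\quad(1\le i<k).$$

Thus $u_k=1$ and $\mu u_1=u_0=1-1/\alpha_1(\kappa)$. The instance will have pairs of $k$ different lengths. The weights $W_i$ make a whole range of cut densities equally expensive.

**Lemma 8.** *For every $y\ge0$,*

$$H(y):=y+(1-y)^++\sum_{i=1}^{k-1}W_i\,\varphi_{r_i}\big((1-u_iy)^+\big)\ge\frac1{u_1}.$$

*Moreover,*

$$1+\sum_{i=1}^{k-1}W_i(1-u_i)(1-\kappa+\kappa r_i)=\frac1{u_1\alpha_1(\kappa)}. \tag{12}$$

*Proof.* The function $H$ is nonincreasing on $[0,1]$ and equals $y$ for $y\ge1/u_1$. Let $1\le i<k$ and $1/u_{i+1}<y<1/u_i$. The terms with index above $i$ vanish. We have $0<1-u_iy<r_i$, while $1-u_hy>r_h$ for $h<i$. Hence

$$H'(y)=1-\kappa^{i-1}-(1-\kappa)\sum_{h=1}^{i-1}\kappa^{h-1}=0.$$

So $H=1/u_1$ on $[1,1/u_1]$, which proves the inequality.

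The $i$th summand in (12) equals $(1/u_i-1)(\kappa^{i-1}-\mu)$. Using $\mu/u_i=\kappa^i/u_{i+1}$ and $A(\mu)=1$, we get

$$\sum_{i=1}^{k-1}\frac{\kappa^{i-1}-\mu}{u_i}=\frac1{u_1}-\kappa^{k-1},\qquad\sum_{i=1}^{k-1}(\kappa^{i-1}-\mu)=1-\kappa^{k-1}+\mu.$$

The left side of (12) is therefore $1/u_1-\mu=(1-u_0)/u_1$. □

**Theorem 9.** *For every $\varepsilon>0$, there is $\gamma>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{\gamma n}$ oracle queries, there is an instance on a path with $n$ edges, with $K=0$ and curvature at most $\kappa$, on which the algorithm achieves the factor $\alpha_1(\kappa)-\varepsilon$ with probability $o(1)$.*

*Proof.* Fix a large integer $D$. The constants in $O(\cdot)$ below depend only on $\kappa$. Take a path with $n=ND^2$ edges of cost $1/(ND)$, divided into $N$ blocks of $D^2$ consecutive edges.

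For $1\le i\le k$, class $i$ has one pair for each subpath of $D_i=\lfloor u_iD\rfloor$ edges within a block. Each pair has weight $1/(ND^2)$. Let $\omega_i(R)$ be the weight of the pairs of class $i$ in $R$, and set

$$\pi(R)=\omega_k(R)+\sum_{i=1}^{k-1}W_i\,\varphi_{r_i}(\omega_i(R)).$$

Each class has total weight at least $1-1/D$. A solution $M$ of cost $y$ has $yND$ edges, and each edge separates at most $u_iD$ pairs of class $i$. Thus $\omega_i(R_M)\ge(1-u_iy)^+-1/D$. The functions $\varphi_r$ are nondecreasing and 1-Lipschitz, so Lemma 8 gives

$$c(M)+\pi(R_M)\ge1/u_1-O(1/D)\qquad\text{for every }M. \tag{13}$$

Independently in each block, choose a uniform residue modulo $D$ and delete the edges whose positions have that residue. The resulting set $M^*$ costs $1$ and separates all of class $k$. A pair of class $i$ stays connected with probability $z_i=1-D_i/D$. Its first edge must then lie in one of $D-D_i$ residue classes, so always $\omega_i(R_{M^*})\le z_i$.

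Apply Lemma 7 to each class $i<k$, with $R^*$ the pairs of that class in $R_{M^*}$ and with parameters $z_i$, $r_i$ and $\eta=1/D$. By (12), the resulting penalty satisfies

$$c(M^*)+\pi^*(R_{M^*})\le\frac1{u_1\alpha_1(\kappa)}+O(1/D). \tag{14}$$

For large $D$, the ratio of the bounds in (13) and (14) exceeds $\alpha_1(\kappa)-\varepsilon$. Take $\gamma=1/(4D^4)$. For each choice of the algorithm's random bits, the bound (11) is $1-o(1)$ as $N\to\infty$. Averaging gives a single $\pi^*$ with the required property. □

### 4.3 Trees

Let $\iota(G)$ be the size of a largest independent set of a graph $G$, divided by its number of vertices. Khot and Regev (2008) proved that, under the UGC, for every $\gamma>0$ it is $NP$-hard to distinguish $\iota(G)\ge\frac12-\gamma$ from $\iota(G)\le\gamma$. Their vertex weights are removed by the usual duplication of vertices.

In the product $G\times G'$, two vertices are adjacent if they are adjacent in both coordinates. The next lemma is a known partition argument; compare Zhu (2011).

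**Lemma 10.** *We have $\iota(G\times G')\le\iota(G)+\iota(G')$. In particular, $\iota(G^D)\le D\,\iota(G)$.*

*Proof.* Let $I$ be independent in $G\times G'$. Let $I_1$ consist of those $(u,v)\in I$ for which no neighbor $u'$ of $u$ has $(u',v)\in I$. For fixed $v$, the fiber of $I_1$ is independent in $G$.

For fixed $u$, the fiber of $I\setminus I_1$ is independent in $G'$. Indeed, suppose that it contains adjacent vertices $v,v'$. Some neighbor $u'$ of $u$ has $(u',v)\in I$, and this vertex is adjacent to $(u,v')\in I$, a contradiction. Adding the densities of $I_1$ and $I\setminus I_1$ proves the lemma. □

**Theorem 11.** *Assume the UGC and $P\ne NP$, and let $\kappa=\frac12+\delta$ with $0<\delta<\frac12$. On trees with $K=0$ and curvature at most $\kappa$, no deterministic polynomial-time algorithm in the value oracle model has a constant factor*

$$\alpha<\frac2{1-\delta^2/(4\kappa)}.$$

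*Proof.* Suppose that such an algorithm exists. Put $z=\delta/(2\kappa)$ and $W=2/(2-z)<2$. Fix a large integer $D$ for which $h=zD$ is an integer, and put $d=D-h$ and $\gamma=1/D^2$.

Start with a Khot–Regev instance with parameter $\gamma/2$, and find a maximal matching. The unmatched vertices are independent. If their fraction exceeds $\gamma/2$, the instance is decided; otherwise delete them. It therefore suffices to distinguish the following cases for a graph $G$ on a vertex set $U$ with a given perfect matching $u\mapsto\bar u$:

- YES: $G$ has a vertex cover of size at most $(\frac12+\gamma)|U|$.
- NO: $\iota(G)\le\gamma$.

*Construction.* A block is the complete $|U|$-ary tree of depth $D^2$, whose vertices are the words over $U$ of length at most $D^2$. An edge entering a word of length $t$ has level $t$ and is labeled by the last letter of that word. Take $N=|U|$ blocks and identify their roots. An edge of level $t$ costs $2/(ND|U|^t)$. Each block has two kinds of ordered pairs.

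- There is a *hard pair* $(v\mathbf a,v\mathbf b)$ for each vertex $v$ of depth at most $D^2-D$ and all words $\mathbf a,\mathbf b\in U^D$ that are adjacent in $G^D$.
- There is a *soft pair* $(v\mathbf a,v\bar{\mathbf a})$ for each vertex $v$ of depth $t\le D^2-d$ and each $\mathbf a\in U^d$. The bar acts letter by letter, and the pair has weight $1/(ND^2|U|^{t+d})$.

Both kinds of path have $v$ as their highest vertex. The soft pairs of a block weigh at most $1/N$. Let $\omega(R)$ be the weight of the soft pairs in $R$, and set

$$\pi(R)=4\cdot|\{\text{hard pairs in }R\}|+W\varphi_z(\omega(R)).$$

The instance has polynomial size, and $\pi$ can be evaluated in polynomial time. We run the algorithm on it and compute the value of its output.

*The NO case.* We show that every $M$ has value at least $2W-8/D$. Since $2W<4$, we may assume that $M$ separates all hard pairs.

Choose a uniform block and a uniform root-to-leaf path $v_0,\dots,v_{D^2}$ in it. Let $X_t$ indicate that its edge of level $t$ lies in $M$, and put $y=\frac1D\sum_t\mathbb E X_t$. Then $c(M)=2y$.

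For a vertex $v$ of depth at most $D^2-D$, the words $\mathbf a\in U^D$ for which the path from $v$ to $v\mathbf a$ avoids $M$ form an independent set of $G^D$. By Lemma 10,

$$\Pr[X_{t+1}=\dots=X_{t+D}=0]\le1/D\qquad(0\le t\le D^2-D). \tag{15}$$

Applying this to $D$ disjoint groups of levels gives $y\ge1-1/D$.

For $h\le t\le D^2-d$, let $I_t$ indicate that at least one of $X_{t-h+1},\dots,X_t$ equals $1$. Let $Y_t$ indicate that $X_{t+1}=\dots=X_{t+d}=0$. Given $v_t$, each leg of a uniform soft pair at $v_t$ is a uniform descending path. By the union bound, this pair stays connected with probability at least

$$\big(2\,\mathbb E[Y_t\mid v_t]-1\big)^+\ge I_t\big(2\,\mathbb E[Y_t\mid v_t]-1\big).$$

The vertex $v_t$ determines $I_t$, and (15) gives $\mathbb E[I_tY_t]\ge\mathbb EY_t-1/D$. The expectation of the right side is therefore at least

$$2\Big(1-\frac1D-\sum_{i=1}^d\mathbb EX_{t+i}\Big)-\sum_{i=0}^{h-1}\mathbb EX_{t-i}.$$

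Sum over the $D^2-D+1$ values of $t$ and divide by $D^2$. Since $2d+h=(2-z)D$, we obtain

$$\omega(R_M)\ge2-(2-z)y-4/D. \tag{16}$$

The value of $M$ is at least $2y+W\min\{\omega(R_M),z\}$. By (16), $2y+W\omega(R_M)\ge2W-8/D$. Since $2+Wz=2W$, we also have $2y+Wz\ge2W-2/D$. This proves the bound.

*The YES case.* Let $C$ be a vertex cover with $|C|\le(\frac12+\gamma)|U|$. Independently in each block, choose a uniform residue modulo $D$. Let $M^*$ consist of the edges whose level has that residue and whose label is in $C$. Then $c(M^*)\le1+2\gamma$.

At every level of a hard or soft pair, the two labels are adjacent in $G$, so at least one is in $C$. The pair is therefore separated exactly when its levels include the chosen residue. Thus all hard pairs are separated, and each soft pair stays connected with probability $z$. In the latter event, the depth of its highest vertex lies in one of $h$ residue classes, so always $\omega(R_{M^*})\le z$.

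Apply Lemma 7 to the soft pairs with $R^*=R_{M^*}$, $r=z$ and $\eta=1/D$. Under the resulting penalty $\pi^*$, the optimum is at most

$$1+Wz(1-\kappa+\kappa z)+\frac4D=W(1-\delta z+\kappa z^2)+\frac4D=W\Big(1-\frac{\delta^2}{4\kappa}\Big)+\frac4D.$$

The number of queries is polynomial in $N$, so (11) is positive for all sufficiently large graphs. Hence there is a $\pi^*$ on which the algorithm returns the same solution, with the same value, as on $\pi$. The reduction does not need to construct this $\pi^*$. By the guarantee on $\pi^*$, the value we computed is at most

$$\alpha\Big(W\Big(1-\frac{\delta^2}{4\kappa}\Big)+\frac4D\Big),$$

which is less than $2W-8/D$ when $D$ is large. We have thus distinguished the two cases in polynomial time, a contradiction. □

**Corollary 12.** *Assume the UGC and $P\ne NP$. Then $\alpha^*(\kappa)=2$ if and only if $\kappa\le\frac12$. Moreover, (2) holds, so $\alpha^*(\frac12+\delta)=2+\delta^2+O(\delta^3)$ as $\delta\to0^+$.*

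*Proof.* A star with large linear penalties encodes vertex cover (Garg et al. 1997), so $\alpha^*(\kappa)\ge2$. For $\kappa\le\frac12$, we have $\mu_2=\frac12$ and $\alpha_2(\kappa)=2$, so Theorem 5 gives equality. For $\kappa=\frac12+\delta>\frac12$, Theorem 11 gives

$$\alpha^*(\kappa)\ge2+\frac{\delta^2}{2\kappa}=2+\frac{\delta^2}{1+2\delta}.$$

The upper bound in (2) is Theorem 6. □

## 5. Final Remarks

On paths, every positive curvature has a price, and (1) gives that price exactly. On trees, under the stated assumptions, curvature is free up to $\frac12$, and its price then starts to grow quadratically. The lower bounds have $K=0$ while the algorithms allow any $K$, so the profit requirement changes neither conclusion.

The exact value of $\alpha^*(\kappa)$ for $\frac12<\kappa<1$ remains open. Theorem 6 shows that it is smaller than $\alpha_2(\kappa)$ just above $\frac12$, and we do not know whether the bound of Theorem 11 is exact there. Theorems 9 and 11 both rely on oracle access to the penalty. It would be interesting to know whether they also hold for explicitly given coverage functions.
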